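# Necessary and Sufficient Conditions for Asymptotic Normality in the Estimation of the Reciprocal of the Density Quantile Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Babu–Rao kernel estimator of the derivative of the quantile function at a point $p$ is studied, assuming only that this derivative exists and is positive. For bandwidths $b\to0$ with $nb\to\infty$, convergence in law of the normalized estimator is shown to be equivalent to that of an explicit functional of the quantile function. A Fourier condition on the kernel is imposed when $\liminf nb^2=0$. For $b=n^{-\delta}$, $0<\delta<\frac12$, explicit necessary and sufficient conditions are found for the usual normal limit to hold at every truncation point of the kernel. When $\delta\le\frac13$, they say that the quantile function differs from its tangent by $o(t^{3/2})$ to the right of $p$ and, outside a set of density zero, by $o(|t|^{1+\delta})$ to the left. No density need exist. Convergence of moments and the pooling of a growing number of samples are also considered.

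## 1. INTRODUCTION

The asymptotic variance of a sample quantile involves the reciprocal of the density at the population quantile, and inference on quantiles often proceeds by estimating this quantity. Asymptotic normality of the sample quantile needs only one derivative at one point (see Ghosh [10]). The limit theorems known to us for kernel estimators of the nuisance parameter require smoothness on an interval. We determine here how much is really needed for the estimator of Babu [1] and Babu and Rao [2].

Let $X_1,\dots,X_n$ be i.i.d. with d.f. $F$ and empirical d.f. $F_n$. Let $Q=F^{-1}$ be the left continuous quantile function, and fix $0<p<1$. Our only standing assumption on $F$ is that

$$\theta=Q'(p)\ \text{ exists and }\ 0<\theta<\infty. \tag{1.1}$$

Put $R(t)=Q(p+t)-Q(p)-\theta t$. Let $h(v)e^{v}$ be a nonzero polynomial, let $c=(1-p)/2$, and let $b=b_n\to0$ with $nb\to\infty$. For $0<x\le c/b$ define

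$$D(x,n)=b^{-1}\int_0^x\big(F_n^{-1}(p+vb)-F_n^{-1}(p)\big)h(v)\,dv,$$

$$H_n(x)=\int_0^x\big(Q(p+vb)-Q(p)\big)h(v)\,dv,$$

$$Z_n(x)=(nb)^{1/2}\big(D(x,n)-b^{-1}H_n(x)\big).$$

Given truncation points $x_n\le c/b$ with $x_n\to x\in(0,\infty]$, we ask when

$$Z_n(x_n)\xrightarrow{d}N\big(0,\theta^2\sigma^2(x)\big),\qquad \sigma^2(x)=\int_0^x\!\!\int_0^x\min(u,v)h(u)h(v)\,du\,dv. \tag{1.2}$$

The main theorem of [2] establishes (1.2) for $x_n=x$ and $x_n=\log n$, together with expansions of the first two moments. It assumes that $b=n^{-\delta}$ with $0<\delta<\frac12$, that $F$ is continuous with $EX_1^2<\infty$, and that $F$ has a continuously differentiable density near $Q(p)$.

Estimators of $\theta$ based on spacings go back to Siddiqui [13] and Bloch and Gastwirth [7]. Falk [8, Theorem 2] proved asymptotic normality of a two-sided kernel estimator when $Q''$ is bounded near $p$ and $nb^2\to\infty$. Welsh [15] obtained an invariance principle, and Franguridi [9] a uniform expansion for compactly supported laws with continuously differentiable densities. Recently Jacobsen and Neumeyer [11] proved asymptotic normality of local polynomial estimators. They require at least two continuous derivatives of $Q$ near $p$, and $nb^2/((\log n)^2\log\log n)\to\infty$. All these conditions are sufficient ones. Beare and Kaji [3] give a necessary and sufficient condition in a different problem, that of convergence of the quantile process in $L^1$.

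To see where smoothness enters, observe that $D(x,n)$ measures the slope of $Q$ on a window which begins at a random point, at a distance of order $n^{-1/2}$ from $p$. We show in Section 2 that the displacement of the window is the only obstacle to (1.2). This holds for all bandwidths, under a Fourier condition on the kernel if $\liminf nb^2=0$, and it identifies all the limit laws.

In Section 3 we turn this criterion into explicit necessary and sufficient conditions on $R$, for the whole range $0<\delta<\frac12$ of [2]. For $\delta\ge\frac12$ we have no such reduction. We do show, for every $0<\delta<1$, that $R(t)=o(|t|^{\max(3/2,\,1+\delta)})$ is sufficient, and that $o$ cannot be replaced by $O$. Under this condition all moments converge provided $E|X_1|^\varepsilon<\infty$ for some $\varepsilon>0$, and this tail condition cannot be weakened. Section 4 contains an application to several samples.

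Our proofs do not use the Bahadur representation. We condition on an order statistic, as Stigler [14] did for the trimmed mean, and use Wiener's Tauberian theorem for small bandwidths. The choice of common non-exceptional points in the Appendix is borrowed from proofs of the uniform convergence theorem for slowly varying functions [6, Section 1.2]. The role of $E|X_1|^\varepsilon<\infty$ for moments of order statistics is known from Bickel [4].

We write $\|\cdot\|_\nu$ for the $L^\nu$ norm, $\nu\ge1$. The positive constants $C,c'$ may depend on $F,p,h,\nu$, and bounds are asserted for large $n$.

## 2. THE MAIN THEOREM

Write $X_i=Q(U_i)$, where the $U_i$ are i.i.d. uniform with empirical d.f. $V_n$ and order statistics $U_{(j)}$. Then $F_n^{-1}=Q\circ V_n^{-1}$. Set

$$m=\lceil np\rceil,\qquad \tau=n^{-1/2},\qquad \gamma(u)=V_n^{-1}(p+u)-p,\qquad S=\gamma(0)=U_{(m)}-p,$$

and let $\zeta$ be a $N(0,p(1-p))$ variable. Outside $[-p/2,3c/2]$ we redefine $R$ to equal its value at the nearer end point. Then $R$ is bounded, $|R(t)|\le C|t|$, and $R(t)+\theta t$ is nondecreasing on the line. Define

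$$G_n(x)=(n/b)^{1/2}\int_0^x\big(\gamma(vb)-S-vb\big)h(v)\,dv,$$

$$\Psi_n(x,s)=(n/b)^{1/2}\int_0^x\big(R(s+vb)-R(s)-R(vb)\big)h(v)\,dv, \tag{2.1}$$

$$\Delta_n(x)=(n/b)^{1/2}\int_0^x\big(R(\gamma(vb))-R(S+vb)\big)h(v)\,dv.$$

The function $\Psi_n$ is nonrandom. It is the normalized change in $b^{-1}H_n(x)$ when $p$ is moved to $p+s$. Four lemmas prepare the theorem.

**LEMMA 1.** *(a) $S/\tau$ converges to $\zeta$ in total variation. Moreover, for $0\le u\le c$,*

$$\|S\|_\nu\le C\tau,\qquad \|\gamma(u)-S-u\|_\nu\le Cn^{-1}(1+nu)^{1/2}.$$

*(b) Uniformly in $x\le c/b$, we have $\|G_n(x)\|_\nu\le C$ and*

$$EG_n(x)=O((nb)^{-1/2}),\qquad EG_n(x)^2=\sigma^2(x)+O(b+(nb)^{-1}).$$

*(c) $G_n(x_n)\xrightarrow{d}N(0,\sigma^2(x))$, and $G_n(x_n)=G_n^*+o_p(1)$, where $G_n^*$ is independent of $S$.*

*Proof.* Represent $U_{(j)}$ as $T_j/T_{n+1}$, where the $T_j$ are partial sums of standard exponential variables. Then

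$$\gamma(u)-S=(T_{m+j}-T_m)/T_{n+1},\qquad j=\lceil n(p+u)\rceil-m,\qquad |j-nu|<1.$$

The moment bounds in (a) follow from Rosenthal's inequality, and the convergence from Stirling's formula and Scheffé's lemma.

The first bound in (b) follows from (a). For the other two, note that $(U_{(m+j)}-U_{(m)})_j$ is distributed as $(U_{(j)})_j$, and integrate the formulae

$$EU_{(j)}=\frac j{n+1},\qquad \operatorname{cov}(U_{(i)},U_{(j)})=\frac{i(n+1-j)}{(n+1)^2(n+2)}\quad(i\le j).$$

Since $T_{n+1}/n=1+O_p(\tau)$, Donsker's theorem shows that $(n/b)^{1/2}(\gamma(vb)-S-vb)$ converges weakly to Brownian motion on bounded $v$-intervals. Large $v$ are controlled by (a), and the normal limit follows.

Finally, the process $(1-p)(\gamma(\cdot)-S)/(1-p-S)$ is independent of $S$. Using it in place of $\gamma(\cdot)-S$ changes $G_n(x_n)$ by $O_p(b^{1/2})$. ∎

**LEMMA 2.** *Let*

$$\Omega_n=\sup_{w\ge0}\frac{|R(S+wb)-R(S)|}{b(1+w)^3}.$$

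*Then $|\Delta_n(x)|\le\Omega_nY_n(x)$, where $\|Y_n(x)\|_\nu\le C$ for each $\nu$, uniformly in $x\le c/b$.*

*Proof.* Put $g=R-R(S)$ and $\omega(y)=\sup_{0\le u\le y}|g(S+u)|$. We first show that, for $0\le y\le c$,

$$n\Big|\int_0^y\big(g(\gamma(u))-g(S+u)\big)du\Big|\le A_y\,\omega\big(y+\gamma(y)-S\big), \tag{2.2}$$

where $\|A_y\|_\nu\le C(1+ny)^{1/2}$. The event $|S|>c/2$ has exponentially small probability, and on it we take $A_y=2ny$.

Suppose $|S|\le c/2$. Given $S$, the $n-m$ largest $U_i$ form a uniform sample from $(p+S,1)$. Their intensity $\ell=(n-m)/(1-p-S)$ satisfies $|\ell-n|\le C(1+n|S|)$. Let $J^*$ be the number of them in $(p+S,p+S+y]$, and put

$$\Sigma=\sum_{j=1}^{J^*}g(U_{(m+j)}-p).$$

With $J=\lceil n(p+y)\rceil-m$, we have

$$n\int_0^yg(\gamma(u))\,du=\sum_{j=1}^Jw_j\,g(U_{(m+j)}-p),$$

where $w_j=1$ for $j<J$ and $0\le w_J\le1$. This sum and $\Sigma$ differ in at most $|J^*-ny|+2$ terms, each bounded by $\omega(y+\gamma(y)-S)$. Also

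$$E(J^*\mid S)=\ell y,\qquad E(\Sigma\mid S)=\ell\int_0^yg(S+u)\,du.$$

Thus (2.2) holds with

$$A_y=|J^*-ny|+2+|\ell-n|y+|\Sigma-E(\Sigma\mid S)|/\omega(y),$$

where $0/0=0$. Given $S$, both $J^*$ and $\Sigma/\omega(y)$ are sums of at most $n$ i.i.d. variables, bounded by 1 and nonzero with probability at most $Cy$. Rosenthal's inequality and Lemma 1(a) give the bound on $\|A_y\|_\nu$.

Now $\omega(y)\le\Omega_nb(1+y/b)^3$. Hence (2.2) gives, for

$$B(v)=(n/b)^{1/2}\int_0^v\big(R(\gamma(ub))-R(S+ub)\big)du,$$

the inequality

$$|B(v)|\le\Omega_n\,(nb)^{-1/2}A_{vb}\big(1+v+(\gamma(vb)-S)/b\big)^3.$$

By Lemma 1(a) and Hölder's inequality, the factor multiplying $\Omega_n$ has $L^\nu$ norm at most $C(1+v)^4$. The lemma follows from $\Delta_n(x)=h(x)B(x)-\int_0^xh'B$ and the exponential decay of $h$ and $h'$. ∎

We record a consequence of Lemma 1(a). Suppose $|R(t)|\le\phi(|t|)$, where $\phi$ is a positive combination of powers $t^a$ with $1\le a\le3$. Then, with $C$ independent of $\phi$,

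$$\|\Omega_n\|_\nu\le C\big(\phi(\tau)+\phi(b)\big)/b. \tag{2.3}$$

**LEMMA 3.** *We have*

$$Z_n(x)=\theta G_n(x)+\Psi_n(x,S)+\Delta_n(x)+\xi_n(x), \tag{2.4}$$

*where $\xi_n$ vanishes identically outside an event of probability $O(e^{-c'n})$. If $E|X_1|^\varepsilon<\infty$ for some $\varepsilon>0$, then $\|\xi_n(x)\|_\nu=O(e^{-c'n})$ uniformly in $x\le c/b$.*

*Proof.* If $S\ge-p/2$ and $\gamma(c)\le3c/2$, then (2.4) holds with $\xi_n=0$. Hoeffding's inequality bounds the probability of the complement. In all cases,

$$|\xi_n(x)|\le Cn\big(1+|Q(p+S)|+|Q(p+\gamma(c))|\big).$$

The moment condition gives $|Q(t)|\le C(t(1-t))^{-1/\varepsilon}$. The variables $p+S$ and $p+\gamma(c)$ have beta laws with both parameters of order $n$, so the expression in parentheses is bounded in $L^{2\nu}$. Now apply the Cauchy–Schwarz inequality. ∎

When $b$ is much smaller than $\tau$, (1.1) does not control the slope of $Q$ on an individual window. We then use a Tauberian argument. Let $K_x(v)=\int_v^xh$ for $0\le v<x$, and $K_x(v)=0$ elsewhere. Consider the condition

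$$\int K_x(v)e^{i\lambda v}\,dv\ne0\qquad\text{for all real }\lambda. \tag{2.5}$$

Wiener's theorem [12, Theorem 9.5] states that, under (2.5), the linear combinations of translates of $K_x$ are dense in $L^1(\mathbb R)$.

**LEMMA 4.** *(a) If $\liminf nb^2>0$, then $\|\Omega_n\|_\nu\to0$ for all $\nu$.*

*(b) If $nb^2\to0$, then $\Omega_n=O_p(1)$. If also (2.5) holds and $\Psi_n(x_n,S)=O_p(1)$, then $\Omega_n=o_p(1)$.*

*Proof.* By (1.1), for each $\epsilon>0$ we may take $\phi(t)=\epsilon t+C_\epsilon t^2$ in (2.3). This proves (a).

For (b), Lemma 1(a) allows us to replace $S$ by $s=z\tau$, where $z$ is uniform on $[-M,M]$ and $M\ge1$ is arbitrary. Put $\tilde Q(t)=R(t)+\theta t$, and define a positive measure by

$$\mu_s[v,w)=b^{-1}\big(\tilde Q(s+wb)-\tilde Q(s+vb)\big).$$

Fubini's theorem and $|\tilde Q(t)|\le C|t|$ give, for Borel functions $\varphi\ge0$,

$$E\int\varphi\,d\mu_s=\int\varphi(v)\,\frac{\tilde Q(vb+M\tau)-\tilde Q(vb-M\tau)}{2M\tau}\,dv\le C\int\varphi(v)\Big(1+\frac{|v|b}{\tau}\Big)dv. \tag{2.6}$$

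Here $b/\tau\to0$. Taking $\varphi(v)=(1+\max(v,W))^{-3}$ on $[0,\infty)$, we get

$$E\sup_{w\ge W}(1+w)^{-3}\mu_s[0,w)\le C/(1+W).$$

Since $\Omega_n=\sup_w(1+w)^{-3}|\mu_s[0,w)-\theta w|$, this shows that $\Omega_n=O_p(1)$. By the same bound and the monotonicity of $\mu_s[0,w)$, the last assertion will follow if

$$\mu_s[0,w)\to\theta w\quad\text{in probability, for each }w>0. \tag{2.7}$$

Write $L_s(\varphi)=\int\varphi\,d\mu_s-\theta\int\varphi\,dv$. Then

$$(nb)^{-1/2}\Psi_n(x_n,s)=L_s(K_{x_n})-b^{-1}\int_0^{x_n}R(vb)h(v)\,dv.$$

The left side tends to zero in probability, and the last integral term tends to zero by (1.1). Moreover $\int(1+|v|)|K_{x_n}-K_x|\,dv\to0$. So (2.6) gives $L_s(K_x)\to0$ in probability, for every $M$.

Translating $K_x$ by $v_0$ amounts to shifting $z$ by $v_0b/\tau\to0$. Hence $L_s(\varphi_0)\to0$ in probability for every linear combination $\varphi_0$ of translates of $K_x$. By Wiener's theorem, choose $\varphi_0$ within $\epsilon$ of $1_{[0,w)}$ in $L^1$. Then (2.6) yields

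$$\limsup E|L_s(1_{[0,w)}-\varphi_0)|\le C\epsilon.$$

As $\epsilon$ is arbitrary, (2.7) follows. ∎

In (2.4), the first term does not involve $F$ except through $\theta$, and it is asymptotically independent of the second. Together with Lemma 4, this leads to the main theorem.

**THEOREM 1.** *Assume (1.1), $b\to0$, $nb\to\infty$, and $x_n\to x\in(0,\infty]$ with $x_n\le c/b$. If $\liminf nb^2=0$, assume also (2.5).*

*(i) $Z_n(x_n)$ converges in distribution if and only if $\Psi_n(x_n,\zeta\tau)$ does. If the latter has the limit law $\Pi$, the former has the limit law $N(0,\theta^2\sigma^2(x))*\Pi$.*

*(ii) The convergence (1.2) holds if and only if $\Psi_n(x_n,z\tau)\to0$ in Lebesgue measure on every bounded interval of $z$.*

*(iii) Let $\liminf nb^2>0$, let $E|X_1|^\varepsilon<\infty$ for some $\varepsilon>0$, and let $\nu\ge1$. Then (1.2) holds with convergence of the $\nu$th absolute moment if and only if $E|\Psi_n(x_n,S)|^\nu\to0$.*

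*Proof.* Every subsequence has a further subsequence along which $nb^2$ either tends to zero or stays away from zero. So Lemmas 2 and 4 give $\Delta_n(x_n)=O_p(1)$. By (2.4), $Z_n(x_n)$ is tight if and only if $\Psi_n(x_n,S)$ is. In that case the same lemmas give $\Delta_n(x_n)=o_p(1)$, and Lemma 1 yields

$$Ee^{iuZ_n(x_n)}=e^{-u^2\theta^2\sigma^2(x)/2}\,Ee^{iu\Psi_n(x_n,\zeta\tau)}+o(1).$$

This proves (i). The convolution in (i) equals $N(0,\theta^2\sigma^2(x))$ only when $\Pi$ is the unit mass at zero, and $\zeta$ has a positive continuous density. This proves (ii).

Under the conditions of (iii), $\Delta_n(x_n)$ and $\xi_n(x_n)$ tend to zero in $L^\nu$, while $G_n(x_n)$ has bounded moments of all orders. Hence $|Z_n(x_n)|^\nu$ is uniformly integrable if and only if $|\Psi_n(x_n,S)|^\nu$ is. So (iii) follows from (ii). ∎

*Remark.* The integral in (2.5) equals $\int_0^xvh(v)\,dv$ at $\lambda=0$. Elsewhere it equals $(i\lambda)^{-1}\int_0^x(e^{i\lambda v}-1)h(v)\,dv$. So (2.5) holds whenever $h$ does not change sign on $(0,x)$. It also holds for $x=\infty$ and $h(v)=(2v-\frac12v^2)e^{-v}$. For this kernel $\int_0^\infty vh=1$ and

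$$\int_0^\infty(e^{i\lambda v}-1)h(v)\,dv=(1-w)(w^2-w-1),\qquad w=(1-i\lambda)^{-1},$$

and $w$ is not real when $\lambda\ne0$.

## 3. CONDITIONS ON THE QUANTILE FUNCTION

Let $I_0=R$, $I_j(t)=\int_0^tI_{j-1}$ and $I=I_1$. Write $\nabla_sI(t)=I(t+s)-I(t)$ and $\kappa(x)=\int_0^xh$. Integration by parts gives

$$\begin{aligned}\Lambda(b,x,s)&:=b\int_0^x\big(R(s+vb)-R(s)-R(vb)\big)h(v)\,dv\\&=h(x)\nabla_sI(xb)-h(0)I(s)-\int_0^xh'(v)\nabla_sI(vb)\,dv-\kappa(x)bR(s),\end{aligned} \tag{3.1}$$

and $\Psi_n(x,s)=\Lambda(b,x,s)/(b^{3/2}\tau)$.

We write $u(t)=o_{\rm ap}(|t|^a)$ if, for every $\epsilon>0$, the set $\{t:|u(t)|>\epsilon|t|^a\}$ has Lebesgue density zero at the origin. Equivalently, $\tau^{-a}u(z\tau)\to0$ in measure on bounded $z$-intervals as $\tau\downarrow0$.

Call a finite $x>0$ *regular* if $h$ has no zero in $(0,x]$ and

$$x|h(x)|>\int_0^xv|h'(v)|\,dv.$$

If $h$ vanishes to order $j\ge0$ at the origin, the ratio of the right side to the left tends to $j/(j+1)$ as $x\downarrow0$. Thus all small $x$ are regular.

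**THEOREM 2.** *Assume (1.1), and let $b=n^{-\delta}$, $0<\delta<\frac12$, and $\beta=1/(2\delta)$. The following are equivalent.*

*(a) The convergence (1.2) holds with $x_n=x$ for one regular $x$.*

*(b) The convergence (1.2) holds whenever $x_n\to x\in(0,\infty]$ and $x_n\le c/b$.*

*(c) We have*

$$\sup_{0\le s\le t^\beta}\Big|\int_t^{t+s}R(u)\,du\Big|=o(t^{3/2+\beta})\qquad(t\downarrow0), \tag{3.2}$$

*and*

$$I_j(t)=o_{\rm ap}\big(|t|^{1+(2j+1)\delta}\big)\qquad(t\to0) \tag{3.3}$$

*for $j=0$ and for each integer $1\le j<\delta/(1-2\delta)$ with $h^{(j-1)}(0)\ne0$.*

*If $\delta\le\frac13$, then (c) is equivalent, for every kernel $h$, to*

$$R(t)=o(t^{3/2})\quad(t\downarrow0),\qquad R(t)=o_{\rm ap}(|t|^{1+\delta})\quad(t\uparrow0). \tag{3.4}$$

The proof is deferred to the Appendix. The range $\delta\le\frac13$ contains all the exponents $1/(2k-1)$, $k\ge2$, recommended in [2]. The next result gives a simple sufficient condition, valid for smaller bandwidths as well, and treats the moments. It does not use (2.5).

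**THEOREM 3.** *Suppose that either $R(t)=o(|t|^\alpha)$ and $b\ge n^{1-\alpha}$ for some $\frac32\le\alpha<2$, or $R(t)=O(t^2)$.*

*(i) The convergence (1.2) holds whenever $x_n\to x\in(0,\infty]$ and $x_n\le c/b$.*

*(ii) If $E|X_1|^\varepsilon<\infty$ for some $\varepsilon>0$, all moments converge in (1.2). If moreover $R(t)=O(t^2)$, then uniformly in $x\le c/b$,*

$$EZ_n(x)=O(e_n),\qquad EZ_n(x)^2=\theta^2\sigma^2(x)+O(e_n),\qquad e_n=b^{1/2}+(nb)^{-1/2}.$$

*(iii) Conversely, let $E|Z_n(x)|<\infty$ for some $n$ and some regular $x$ with $1/(nb)<x\le c/b$. Then $E|X_1|^\varepsilon<\infty$ for some $\varepsilon>0$.*

*Proof.* Let $\phi$ be as in (2.3). We claim that

$$\|\Psi_n(x,S)\|_\nu+\|\Delta_n(x)\|_\nu\le C\big(b^{-3/2}\phi(b)+(n/b)^{1/2}\phi(\tau)\big). \tag{3.5}$$

For $\Delta_n$, this follows from Lemma 2, (2.3) and $nb\ge1$. For $\Psi_n$ with $b<\tau$, bound the three terms of (2.1) separately. For $b\ge\tau$, use (3.1) and

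$$\|\nabla_SI(vb)\|_\nu\le\big\||S|\,\phi(vb+|S|)\big\|_\nu\le C\tau(1+v)^3\phi(b).$$

If $R(t)=O(t^2)$, take $\phi(t)=Ct^2$. The right side of (3.5) is then $O(e_n)$. In the other case take $\phi(t)=\epsilon t^\alpha+C_\epsilon t^3$. Since $(n/b)^{1/2}\le n^{\alpha/2}$, the right side is at most $C\epsilon+o(1)$, with $\epsilon$ arbitrary. Parts (i) and (ii) now follow from Lemmas 1 and 3.

In (iii), $h$ has one sign on $(0,x]$ and $nbx>1$. So $|D(x,n)|$ is at least a positive multiple of the spacing $X_{(m+1)}-X_{(m)}$. Hence

$$\binom nm\int F(y)^m(1-F(y))^{n-m}\,dy=E\big(X_{(m+1)}-X_{(m)}\big)<\infty.$$

By monotonicity, $F(-y)^m$ and $(1-F(y))^{n-m}$ are $O(1/y)$ as $y\to\infty$. Any $\varepsilon<1/n$ will do. ∎

*Note 1.* The smoothness assumed in [2] implies $R(t)=O(t^2)$. So Theorem 3 recovers the normal limits of [2, Theorem 1], and its expansions for the moments of $D(x,n)$ about $b^{-1}H_n(x)$, with explicit remainders. Under the conditions of [2], the values $x>c/b$ are covered by Lemma 2 of that paper.

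The condition $R(t)=O(t^2)$ also holds for purely discrete laws. An example is obtained by taking $Q(p)=0$ and letting $Q(p+t)$ be $t$ rounded up to the set $\{\pm1/j:j\ge1\}$.

*Note 2.* For $b=n^{-\delta}$, Theorem 3 requires $R(t)=o(|t|^{\max(3/2,\,1+\delta)})$. For no $\delta\in(0,1)$ can $o$ be replaced by $O$, even if $F$ has a continuous positive density near $Q(p)$. In the following examples $x$ is regular, $R$ is prescribed near zero, and $R(t)=0$ for $t\le0$.

For $\delta\le\frac12$, take $R(t)=t^{3/2}$ for $t>0$. If $\delta<\frac12$, then $\Psi_n(x,z\tau)\to\frac32z\int_0^xv^{1/2}h$. By Theorem 1 the limit law is normal, with the larger variance

$$\theta^2\sigma^2(x)+\tfrac94\,p(1-p)\Big(\int_0^xv^{1/2}h(v)\,dv\Big)^2.$$

If $\delta=\frac12$, then $\Psi_n(x,z\tau)=-\int_0^xv^{3/2}h\ne0$ for $z<-x$, so (1.2) fails.

For $\delta>\frac12$, take $R(t)=t^{1+\delta}\sin(t^{1-2\delta})$ for $t>0$, so that $R'(t)\to0$. Uniformly for $1\le z\le2$,

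$$\Psi_n(x,z\tau)=z^{1+\delta}\operatorname{Im}\Big\{e^{i(z\tau)^{1-2\delta}}\int_0^x\big(e^{i(1-2\delta)z^{-2\delta}v}-1\big)h(v)\,dv\Big\}+o(1).$$

The integral does not vanish. By the Riemann–Lebesgue lemma, $\int_1^2\Psi_n(x,z\tau)^2dz$ has a positive limit. As $\Psi_n$ is bounded there, Theorem 1(ii) shows that (1.2) fails.

*Note 3.* Non-normal limits occur. Let $\delta<\frac12$, and near zero let $R(t)=|t|^{1+\delta}$ for $t<0$ and $R(t)=0$ for $t\ge0$. By Theorem 1(i), $Z_n(x)$ converges in law to the sum of $-\kappa(x)|\zeta|^{1+\delta}1_{\{\zeta<0\}}$ and an independent $N(0,\theta^2\sigma^2(x))$ variable.

*Note 4.* For fixed finite $x$, the proofs of Theorem 3(i) and (ii) use only that $h$ is continuously differentiable on $[0,x]$. They apply in the same way to the order statistics below $U_{(m)}$, which given $S$ form a uniform sample from $(0,p+S)$. These two parts therefore extend, with a two-sided Brownian motion, to Falk's estimator [8] when its kernel is continuously differentiable on $[-1,1]$.

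## 4. POOLING OF ESTIMATES FROM MANY SAMPLES

Consider $r$ independent samples of sizes $n_1,\dots,n_r$ from the d.f.'s $F(\cdot-m_i)$, where the $m_i$ are unknown. Put $N=\sum n_i$. Babu and Rao [2, Section 4] treat a fixed number of samples of comparable sizes. Theorem 3 allows us to let $r$ grow and to leave the sizes arbitrary.

Let $k\ge2$ be an integer, and suppose that

$$Q(p+t)=Q(p)+\sum_{j=1}^ka_jt^j+o(|t|^k),\qquad a_1=\theta. \tag{4.1}$$

Take $\delta=1/(2k-1)$, $b=N^{-\delta}$ and $x=\log N$. Choose kernels $h=h_1,h_2,\dots,h_k$ such that $\int_0^\infty v^jh_l(v)\,dv$ is 1 for $j=l$ and 0 otherwise, $1\le j,l\le k$. They exist because $v,\dots,v^k$ have a nonsingular Gram matrix for the weight $e^{-v}$.

For a sample of size $n$, let $A_n$ be the matrix with entries

$$A_n(j,l)=b^{-j}\int_0^xE\big(\gamma(vb)^j-S^j\big)h_l(v)\,dv.$$

These are known numbers, as they involve only uniform order statistics. Lemma 1(a) gives $\|\gamma(vb)/b-v\|_\nu\le C\tau/b$, so $A_n$ tends to the identity when $nb^2\to\infty$. Put

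$$h^{(n)}=\sum_lw_lh_l,\qquad (w_1,\dots,w_k)'=A_n^{-1}(1,0,\dots,0)'.$$

As in local polynomial fitting, the correction makes the estimator reproduce polynomials, here in expectation. Let $D_i$ be $D(x,n_i)$ computed from the $i$th sample, with kernel $h^{(n_i)}$ and the common bandwidth $b$. It does not depend on $m_i$. Define

$$\hat\theta=\frac1{N'}\sum_{i\in\mathcal A}n_iD_i,\qquad \mathcal A=\{i:n_i\ge(N/r)^{1/2}/b\},\qquad N'=\sum_{i\in\mathcal A}n_i.$$

**THEOREM 4.** *Assume (1.1), (4.1), and that $F$ has a finite absolute moment of some positive order. If $N\to\infty$ and $r=o(N^{1-2\delta})$, then*

$$N^{(1-\delta)/2}(\hat\theta-\theta)\xrightarrow{d}N\big(0,\theta^2\sigma^2(\infty)\big),\qquad N^{1-\delta}E(\hat\theta-\theta)^2\to\theta^2\sigma^2(\infty).$$

*Proof.* Since $r=o(Nb^2)$, we have $\min_{\mathcal A}n_ib^2\to\infty$ and $N-N'\le(Nr)^{1/2}/b=o(N)$.

By the choice of $h^{(n_i)}$, the polynomial in (4.1) contributes exactly $\theta$ to $ED_i$. On $[-p/2,3c/2]$ the remainder in (4.1) is at most $\epsilon|t|^k+C_\epsilon|t|^{k+1}$, and $\|\gamma(vb)\|_\nu\le Cb(1+v)$. The complementary event is handled as in Lemma 3. Hence, uniformly over $\mathcal A$,

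$$ED_i-\theta=o(b^{k-1})=o\big((Nb)^{-1/2}\big).$$

The proof of Theorem 3 is valid along any sequence of pairs $(n,b)$ with $b\to0$ and $nb\to\infty$. Apply it to each $h_l$, and use $(w_1,\dots,w_k)\to(1,0,\dots,0)$. It follows that $W_i=(n_ib)^{1/2}(D_i-ED_i)$ converges to $N(0,\theta^2\sigma^2(\infty))$ with its second moment, uniformly over $\mathcal A$.

This is convergence in the Mallows metric (see [5, Section 8]). So there are independent pairs $(W_i,W_i')$, with $W_i'$ having the limiting normal law and $\max_{\mathcal A}\|W_i-W_i'\|_2\to0$. The differences are independent and centered. Therefore

$$(N'b)^{1/2}(\hat\theta-E\hat\theta)=\sum_{i\in\mathcal A}(n_i/N')^{1/2}W_i$$

is within $o(1)$ in $L^2$ of a $N(0,\theta^2\sigma^2(\infty))$ variable. ∎

## APPENDIX

Here $0<\delta<\frac12$, so that $\beta>1$. We let $b\downarrow0$ through all real values and put $\tau=b^\beta$, which agrees with $n^{-1/2}$ when $b=n^{-\delta}$. An estimate with an $o$-term holds *for most $s$* if, for every $M$, it holds uniformly on $|s|\le M\tau$ outside a set of measure $o(\tau)$.

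For $0\le\rho\le\frac12$, consider the property

$$\sup_{0\le s\le t^\beta}|\nabla_sI(t)|=o(t^{1+\rho+\beta})\qquad(t\downarrow0). \tag{$P_\rho$}$$

Property $(P_0)$ follows from (1.1), and $(P_{1/2})$ is (3.2).

**LEMMA A1.** *Under $(P_\rho)$ there is a bounded nondecreasing function $e$, with $e(0+)=0$, such that*

$$|I(t')-I(t)|\le e(t')\,t'^{\,1+\rho}\big(t'-t+t'^{\,\beta}\big),\qquad 0\le t\le t'.$$

*In particular, $I(t)=o(t^{2+\rho})$ as $t\downarrow0$.*

*Proof.* Since $R$ is bounded, we can choose such an $e$ with $|\nabla_sI(u)|\le e(u)u^{1+\rho+\beta}$ for all $u>0$ and $0\le s\le u^\beta$. Go from $t>0$ to $t'$ by steps $u\mapsto u+u^\beta$. Each full step contributes at most $e(t')t'^{\,1+\rho}$ times its length. The last, incomplete step contributes at most $e(t')t'^{\,1+\rho+\beta}$. The case $t=0$ follows by continuity. ∎

**LEMMA A2.** *Assume (3.2). Let $x_b\to x\in(0,\infty]$, and let $J\ge\delta/(1-2\delta)$ be an integer. Then, uniformly in $|s|\le M\tau$,*

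$$b^{-1}\Lambda(b,x_b,s)=-\kappa(x_b)R(s)+\sum_{j=1}^J(-b)^{-j}h^{(j-1)}(0)I_j(s)+o(\tau^{1+\delta}). \tag{A.1}$$

*Proof.* The term $-\kappa(x_b)R(s)$ appears in (3.1). In the rest of $\Lambda$, split $R$ into $R_+=R1_{(0,\infty)}$ and $R_-=R1_{(-\infty,0)}$.

The primitive $I_+$ of $R_+$ satisfies, by Lemma A1,

$$|\nabla_sI_+(vb)|\le C_M\,e\big((1+v)b\big)(1+v)^{3/2+\beta}\,b^{3/2}\tau,\qquad v\ge0.$$

By (3.1) and dominated convergence, $R_+$ contributes $o(b^{1/2}\tau)=o(\tau^{1+\delta})$ to (A.1).

For $s>0$, $R_-$ contributes nothing. Also $I_j(s)=o(s^{j+3/2})$ for $j\ge1$, by Lemma A1, so the sum in (A.1) is $o(\tau^{1+\delta})$.

For $s<0$ and small $b$, the contribution of $R_-$ is $\int_0^{|s|/b}R(s+vb)h(v)\,dv$. Integrating by parts $J$ times gives the sum in (A.1), with the remainder

$$(-b)^{-J}\int_0^{|s|/b}I_J(s+vb)h^{(J)}(v)\,dv=o(b^{-J-1}\tau^{J+2}).$$

This is $o(\tau^{1+\delta})$, because $b=\tau^{2\delta}$ and $(J+1)(1-2\delta)\ge\delta$. ∎

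**LEMMA A3.** *If $x$ is regular and $\Lambda(b,x,s)=o(b^{3/2}\tau)$ for most $s$, then (3.2) holds.*

*Proof.* Replacing $b$ by $xb$ and $h(v)$ by $h(xv)$, we may take $x=1$. Write $\kappa=\kappa(1)$. We show that $(P_\rho)$ implies $(P_{\rho'})$, where

$$\rho'=\min(\tfrac12,\rho+\beta-1)>0.$$

Finitely many such steps lead from $(P_0)$ to $(P_{1/2})$.

Assume $(P_\rho)$. By Lemma A1,

$$\nabla_uI(t)=o(b^{1+\rho}\tau)\qquad\text{uniformly for }0\le t\le2b,\ 0\le u\le M\tau. \tag{A.2}$$

Define

$$\Phi(b)=\int_0^1h'(v)R(vb)\,dv=b^{-1}\Big(h'(1)I(b)-\int_0^1h''(v)I(vb)\,dv\Big), \tag{A.3}$$

$$L(t)=\int_0^t\frac{R(u)}u\,du,\qquad \Gamma(b)=h(1)L(b)-\int_0^1h'(v)L(vb)\,dv.$$

Thus $\Gamma(b)=o(b)$, and $\Gamma$ is a primitive of $(h(1)R(b)-\Phi(b))/b$.

We first compare $\Lambda$ with the increments of $\Gamma$. Let $0\le s\le M\tau$. Integration by parts as in (3.1), with $h'$ in place of $h$, together with (A.2) gives

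$$\int_0^1h'(v)\big(R(vb+u)-R(vb)\big)dv=o(b^\rho\tau),\qquad 0\le u\le s.$$

Integrate this over $u$ and insert it in (3.1). Since $I(s)=o(\tau^{2+\rho})$, we obtain

$$\Lambda(b,1,s)=h(1)\nabla_sI(b)-s\Phi(b)-\kappa bR(s)+o(b^\rho\tau^2). \tag{A.4}$$

Next, by (A.2),

$$\nabla_sL(b)=\frac{\nabla_sI(b)}{b+s}+\int_0^s\frac{\nabla_uI(b)}{(b+u)^2}\,du=\frac{\nabla_sI(b)}b+o(b^{\rho-1}\tau^2).$$

By (A.2), (A.3) and $I(t)=o(t^{2+\rho})$, the function $\Phi(u)/u$ varies by $o(b^{\rho-1}\tau)$ on $[b,b+s]$. Hence

$$b\,\nabla_s\Gamma(b)=h(1)\nabla_sI(b)-s\Phi(b)+o(b^\rho\tau^2). \tag{A.5}$$

The hypothesis, (A.4) and (A.5) now give

$$\nabla_s\Gamma(b)=\kappa R(s)+o(b^{\rho'}\tau)\qquad\text{for most }s>0. \tag{A.6}$$

We next remove the exceptional sets. Let $t,t'\in[b,4b]$ and $0\le s\le\tau$. The exceptional sets in (A.6) at the four points $t,t',t+s,t'+s$ have measure $o(\tau)$, uniformly. So there is an $s'\in(0,\tau)$ such that $s'$ is not exceptional at $t+s$ or $t'+s$, and $s+s'$ is not exceptional at $t$ or $t'$. Then

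$$\nabla_s\Gamma(t)=\nabla_{s+s'}\Gamma(t)-\nabla_{s'}\Gamma(t+s)=\kappa\big(R(s+s')-R(s')\big)+o(b^{\rho'}\tau),$$

and the same holds at $t'$. Consequently, uniformly for all such $t,t',s$,

$$\nabla_s\Gamma(t)-\nabla_s\Gamma(t')=o(b^{\rho'}\tau). \tag{A.7}$$

Take $s=b/\lceil b/\tau\rceil$, and sum the increments over $[b,2b]$ and over $[2b,4b]$. For $d(b)=(\Gamma(2b)-\Gamma(b))/b$, (A.7) gives

$$d(2b)-d(b)=o(b^{\rho'}).$$

Since $d(0+)=0$, summation along $b/2,b/4,\dots$ yields $d(b)=o(b^{\rho'})$. A second such summation yields

$$\Gamma(b)=o(b^{1+\rho'}). \tag{A.8}$$

For $\tau/2\le s\le\tau$, add $\lfloor b/s\rfloor$ consecutive increments and use (A.7) and (A.8). This gives

$$\nabla_s\Gamma(t)=o(b^{\rho'}\tau)\qquad\text{uniformly for }t\in[b,4b]. \tag{A.9}$$

The same is true for $0\le s<\tau/2$ and $t=b$, because $\nabla_s\Gamma(b)=\nabla_{s+\tau/2}\Gamma(b)-\nabla_{\tau/2}\Gamma(b+s)$.

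It remains to return from $\Gamma$ to $I$. By the definition of $\Gamma$,

$$\Big(|h(1)|-\int_0^1v|h'(v)|\,dv\Big)\sup_{0<u\le b}\frac{|L(u)|}u\le\sup_{0<u\le b}\frac{|\Gamma(u)|}u=o(b^{\rho'}).$$

The first factor is positive by regularity. Hence $I(t)=tL(t)-\int_0^tL=o(t^{2+\rho'})$, and (A.3) gives $\Phi(b)=o(b^{1+\rho'})$. Substituting this and (A.9) in (A.5), we find that $\nabla_sI(b)=o(b^{1+\rho'}\tau)$ uniformly for $0\le s\le\tau$. This is $(P_{\rho'})$. ∎

*Proof of Theorem 2.* By (1.1), $I_j(t)=o(|t|^{j+1})$, so (3.3) is automatic for $j\ge\delta/(1-2\delta)$. Note also that $b^j\tau^{1+\delta}=\tau^{1+(2j+1)\delta}$.

If (c) holds, every term on the right of (A.1) is therefore $o(\tau^{1+\delta})$ for most $s$. Theorem 1(ii) gives (b). Clearly (b) implies (a).

Assume (a). By Theorem 1(ii), $\Lambda(b,x,s)=o(b^{3/2}\tau)$ for most $s$, along $b=n^{-\delta}$. By (3.1), $\Lambda$ is Lipschitz in $b$, uniformly in $s$. Consecutive values of $n^{-\delta}$ differ by $O(b\tau^2)=o(b^{3/2}\tau)$, so the estimate extends to all real $b\downarrow0$. Lemma A3 gives (3.2).

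Now apply (A.1) with the bandwidths $b,2b,\dots,(J+1)b$ and the same $s$. For most $s$ and for $l=1,\dots,J+1$,

$$-\kappa(x)R(s)+\sum_{j=1}^Jl^{-j}(-b)^{-j}h^{(j-1)}(0)I_j(s)=o(\tau^{1+\delta}).$$

The Vandermonde matrix $(l^{-j})$, $0\le j\le J$, is nonsingular. So each term separately is $o(\tau^{1+\delta})$ for most $s$. Since $\kappa(x)\ne0$, this proves (3.3), and hence (c).

Finally let $\delta\le\frac13$, so that $\beta\ge\frac32$ and only $j=0$ occurs in (3.3). Then (3.4) plainly implies (c). Conversely, since $R(t)+\theta t$ is nondecreasing,

$$s^{-1}\int_{t-s}^tR-\theta s\le R(t)\le s^{-1}\int_t^{t+s}R+\theta s.$$

With $s=\epsilon t^\beta$ and small $\epsilon>0$, (3.2) gives $\limsup_{t\downarrow0}t^{-3/2}|R(t)|\le\theta\epsilon$. Thus (c) implies (3.4). ∎
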